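# Convex Regularization Matches Every Nonexpansive Denoiser up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonexpansive denoisers allow learned priors to be used in iterative reconstruction with convergence guarantees. They include the proximal operators of all convex regularizers, but in general they minimize no objective, and it has not been known how much accuracy this freedom can buy. This work shows that it buys at most a constant factor. For every nonexpansive denoiser, there is a convex regularizer whose risk under Gaussian noise is at most 192 times larger, simultaneously at all signals and in every dimension. A single convex regularizer can even match the best of $N$ such denoisers, at an additional cost of $6\sigma^2\log N$. The result fails for every Lipschitz constant above one. As an application, we show that there is a norm that recovers simultaneously sparse and low-rank matrices from the same order of Gaussian measurements as the nonconvex program. This settles the existence of such a convex relaxation, though not its tractability.

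## I. Introduction

Convex regularization is the classical way to impose prior knowledge in an estimation problem. Plug-and-play (PnP) methods replace the proximal operator of the regularizer by a general denoiser, usually a neural network [1]. Their convergence theory typically asks for a Lipschitz condition on the denoiser, such as nonexpansiveness or firm nonexpansiveness [2]–[4]. This class is much larger than the class of proximal operators, since its members need not be gradients. Norm-constrained networks were recently shown to be dense in the nonexpansive maps [5], [6]. Yet learned convex regularizers are competitive with constrained networks in experiments [7]. Can a nonexpansive denoiser be substantially more accurate than *every* convex regularizer? For linear denoisers, Cohen showed in 1966 that it cannot [8]. We know of no general bound for nonlinear ones.

A related question concerns the limits of convexity itself. Oymak, Jalali, Fazel, Eldar, and Hassibi [9] showed that combinations of the usual norms need far more measurements than a nonconvex program to recover a matrix that is both sparse and low-rank. They left open whether a different convex relaxation could close the gap.

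In this work, we answer both questions with one theorem. Given any countable family of nonexpansive denoisers, we show that one convex regularizer competes with the best member of the family at every signal. With a single denoiser, this extends Cohen's theorem to nonlinear maps, up to a constant. With one denoiser for each possible support, it gives a convex relaxation for sparse and low-rank matrices. The same argument covers arbitrary unions of subspaces. Our results concern statistical accuracy, and we do not claim that the regularizers can be evaluated efficiently.

## II. Background

We observe $y=x+\sigma Z$, where $x\in\mathbb R^n$ is unknown and $Z\sim\mathcal N(0,I)$. The *risk* of a denoiser $\mathsf D:\mathbb R^n\to\mathbb R^n$ is
$$
R_\sigma(\mathsf D,x):=\mathbb E\|\mathsf D(x+\sigma Z)-x\|^2 .
$$
The denoiser is *nonexpansive* if it is 1-Lipschitz in the Euclidean norm. A *convex regularizer* is a proper, closed, convex function $h$. It defines the nonexpansive denoiser
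$$
\operatorname{prox}_h(y):=\arg\min_u\left\{\tfrac12\|u-y\|^2+h(u)\right\}.
$$

A set-valued operator $\mathsf A$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in\mathsf A x$ and $a'\in\mathsf A x'$. Firmly nonexpansive denoisers are the resolvents $(I+\mathsf A)^{-1}$ of maximal monotone operators, and proximal operators correspond to $\mathsf A=\partial h$ [10]. Define
$$
\Delta(\mathsf A,x):=\mathbb E\operatorname{dist}^2(Z,\mathsf A x),
$$
with value $+\infty$ if $\mathsf Ax$ is empty. For maximal monotone $\mathsf A$, the nonexpansive map $(I+\sigma\mathsf A)^{-1}$ sends $x+\sigma a$ to $x$ for each $a\in\mathsf Ax$. Hence
$$
R_\sigma\big((I+\sigma\mathsf A)^{-1},x\big)\le\sigma^2\Delta(\mathsf A,x).\tag{1}
$$
For subdifferentials, this bound and its sharpness as $\sigma\to0$ are established in [11].

The same quantity controls compressive sensing. Let $y=Mx+\xi$, where $M\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and $\|\xi\|\le\eta$. Let $\hat x$ minimize $h(u)$ subject to $\|Mu-y\|\le\eta$. For fixed $x$, with probability at least $1-e^{-t^2/2}$,
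$$
\|\hat x-x\|\le\frac{2\eta}{\sqrt{m-1}-\sqrt{\Delta(\partial h,x)}-t},\tag{2}
$$
provided that the denominator is positive [12], [13]. These references state (2) with the Gaussian width of the descent cone. That width is at most $\sqrt{\Delta(\partial h,x)}$, because $\langle Z,u\rangle\le\|Z-a\|$ for every unit descent direction $u$ and every $a\in\partial h(x)$.

Several limitations of convex regularization are known. Celentano and Montanari [14] proved asymptotic lower bounds for convex penalties under i.i.d. priors, and [15] treats rotationally invariant designs. For $p\times p$ rank-one matrices with $s$-sparse factors, combinations of the $\ell_1$ and nuclear norms can require order $\min\{s^2,p\}$ measurements, although order $s\log(ep/s)$ suffices without convexity [9]. Richard, Obozinski, and Vert [16] proposed an atomic norm that attains order $s\log p$ for rank-one matrices whose nonzero entries have comparable magnitudes. Their bound deteriorates as the smallest nonzero entry shrinks. Our bound holds for every rank and has no condition on the entries.

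Our results are also related to the aggregation of estimators. Affine estimators can be aggregated with leading constant one and a remainder of order $\sigma^2\log N$ [17], [18]. Bellec and Zhang [19] select among nonlinear Lipschitz estimators, with a remainder that can grow with $n$. These procedures use data-dependent weights and in general do not return nonexpansive maps. Our aggregate has a larger leading constant, but it is itself a proximal operator. This property is what leads to convex recovery programs.

## III. Entropic Regularizers

We work at noise level $\sigma=1$ and write $R=R_1$. Let $S\subset\mathbb R^n$ be finite and let $w$ be a probability vector on $S$. Define
$$
\varphi_w(a):=\log\sum_{x\in S}w_xe^{\langle a,x\rangle},\qquad \mathsf P_w:=\operatorname{prox}_{\varphi_w^*},
$$
where $\varphi_w^*$ is the convex conjugate. Regularizers of this form are known from the method of maximum entropy on the mean [20]. Here $w$ is a design parameter, and it need not resemble the distribution of the signal.

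Moreau's decomposition [10] gives
$$
\mathsf P_w(y)=y-\operatorname{prox}_{\varphi_w}(y)=\nabla\varphi_w\big(\operatorname{prox}_{\varphi_w}(y)\big)\in\operatorname{conv}S.\tag{3}
$$
For each $x$ with $w_x>0$, define
$$
p_x(a):=w_xe^{\langle a,x\rangle-\varphi_w(a)},\qquad U_x:=-\log p_x,\qquad m_x:=\mathbb E\,p_x(Z).
$$
The functions $p_x$ sum to one, and so do the masses $m_x$. Each $U_x$ is smooth and convex, with bounded gradient and Hessian. Since $U_x$ equals $\varphi_w-\langle\cdot,x\rangle$ up to a constant, the denoising error at $x$ is
$$
\mathsf P_w(x+z)-x=z-\operatorname{prox}_{U_x}(z).\tag{4}
$$
We will choose $w$ so that this error is controlled at all points of $S$ at once, and then let $S$ become dense.

## IV. Theoretical Analysis

We begin with an informal description of the argument and then state the results.

### A. Geometric Interpretation

Think of $p_x$ as the indicator of a convex cell $Q_x$, on which $\langle a,x\rangle+\log w_x$ is the largest of the competing affine functions. By (4), the risk at $x$ is small when $Q_x$ is close to a typical Gaussian vector.

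Suppose that a monotone operator $\mathsf A$ has values $\mathsf Ax$ close to a typical Gaussian vector. Replace each cell $Q_x$ by a Minkowski average of $Q_x$ and $\mathsf Ax$. The new cells still have disjoint interiors. This uses only monotonicity between pairs of points, so $\mathsf A$ need not come from an objective. If $Q_x$ is far from a typical Gaussian vector, the averaging increases its Gaussian measure. The measures cannot all increase, so some cell was already close. A fixed-point argument then selects weights for which every cell is close.

### B. Risk Analysis

In the following assumptions, $i$ ranges over a finite or countable set.

**Assumption 1.** *The weights $\pi_i>0$ satisfy $\sum_i\pi_i\le1$.*

For a family of size $N$, one can take $\pi_i=1/N$.

**Assumption 2.** *Each $\mathsf D_i:\mathbb R^n\to\mathbb R^n$ is nonexpansive.*

We require neither firm nonexpansiveness nor a symmetric Jacobian.

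**Theorem 1.** *Under Assumptions 1 and 2, for every $\sigma>0$ there is a convex regularizer $h$ such that*
$$
R_\sigma(\operatorname{prox}_h,x)\le\inf_i\left\{192\,R_\sigma(\mathsf D_i,x)+6\sigma^2\log\frac1{\pi_i}\right\}\quad\text{for all }x\in\mathbb R^n.\tag{5}
$$

For a single denoiser, the additive term vanishes. Since (5) is pointwise, it can be averaged over any prior or maximized over any signal class. Thus every lower bound on the Bayes or minimax denoising risk of convex regularizers also holds, up to the factor 192, for all nonexpansive denoisers.

The next result is the small-noise counterpart of Theorem 1. By (1) and (2), it provides one regularizer for all noise levels and for compressive sensing.

**Theorem 2.** *Let $\mathsf A_i$ be monotone operators on $\mathbb R^n$, and let Assumption 1 hold. There is a convex regularizer $h$ such that*
$$
\Delta(\partial h,x)\le\inf_i\left\{192\,\Delta(\mathsf A_i,x)+6\log\frac1{\pi_i}\right\}\quad\text{for all }x\in\mathbb R^n.\tag{6}
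$$
*Suppose further that the right side is at most $B<\infty$ on a set $\mathcal X$ that spans $\mathbb R^n$ and is closed under multiplication by real scalars. Then there is a norm $\tilde h$ with $\Delta(\partial\tilde h,x)\le(\sqrt B+1)^2$ for all $x\in\mathcal X$.*

The theorems are proved in Appendices A and B. We have not optimized the constants. However, Assumption 2 cannot be relaxed to a larger Lipschitz constant, and the logarithmic term is needed.

**Proposition 1.**

*(a) For every $L>1$, $n\ge1$, and $\delta>0$, there are an $L$-Lipschitz denoiser and a finite set $\mathcal X\subset\mathbb R^n$ on which its risk is at most $\delta\sigma^2$, while every nonexpansive denoiser has risk at least $n\sigma^2/3$ at some point of $\mathcal X$.*

*(b) For $n\ge N\ge4$, there are $N$ constant denoisers such that every estimator has risk at least $(\sigma^2\log N)/32$ at some point where one of them has risk zero.*

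Part (b) is the standard Fano bound for aggregation. Both parts are proved in Appendix C.

## V. Recovery of Structured Signals

Theorem 2 says that if each piece of a signal model has a good convex regularizer, then so does the union of the pieces. We give two applications, with proofs in Appendix C.

### A. Simultaneously Sparse and Low-Rank Matrices

**Corollary 1.** *There is a universal constant $C$ with the following property. For all $1\le r\le s\le p$, there is a norm $h$ on $\mathbb R^{p\times p}$ such that*
$$
\Delta(\partial h,X)\le C\left(rs+s\log\frac{ep}{s}\right)
$$
*for every $X$ of rank at most $r$ with at most $s$ nonzero rows and at most $s$ nonzero columns.*

By (2), minimizing this norm recovers any fixed such matrix from $O(rs+s\log(ep/s))$ Gaussian measurements with high probability, and the recovery is stable under noise. This is the order obtained in [9] for the nonconvex program. The gap found there is therefore not caused by convexity.

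### B. Unions of Subspaces

**Corollary 2.** *For any affine subspaces $V_1,\dots,V_N\subset\mathbb R^n$ of dimension at most $k$, there is a convex regularizer $h$ with $\Delta(\partial h,x)\le192k+6\log N$ on their union.*

No condition is placed on the angles between the subspaces. Signals that are $k$-sparse in an arbitrary dictionary of $p$ atoms therefore admit convex recovery from $O(k\log(ep/k))$ measurements, however coherent the dictionary is.

Likewise, consider a ReLU network with $k$ inputs and $\ell$ hidden layers of width $\omega\ge k$. Each layer divides each affine piece into at most $(e\omega/k)^k$ pieces. Signals in its range thus admit convex recovery from $O(k\ell\log(e\omega/k))$ measurements. Bora et al. [21] use this count of pieces to obtain a comparable bound for a nonconvex decoder.

## VI. Conclusion

We have shown that nonexpansive denoisers and convex regularizers have the same statistical power under Gaussian noise, up to a universal constant. Moreover, a family of them can be merged into one convex regularizer at logarithmic cost. This gives convex recovery programs for sparse and low-rank matrices and for arbitrary unions of subspaces. The best constant in Theorem 1, the extension to other noise distributions, and the cost of computing the regularizer remain open.

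## Appendix

Appendix A proves Theorem 1, and Appendix B derives Theorem 2 from it. Appendix C proves Proposition 1 and the corollaries. Appendix D states the published results that we use, labeled F1–F5. Throughout, $\gamma$ is the standard Gaussian measure, and $\nabla F$ is the Jacobian of a map $F$.

### A. Risk Analysis of Entropic Regularizers

#### 1) Proof of Theorem 1

The rescaling $\mathsf D\mapsto\mathsf D(\sigma\,\cdot)/\sigma$ preserves both nonexpansive maps and proximal operators, so we take $\sigma=1$. Let $B(x)$ be the right side of (5).

Fix a finite set $S$ and a probability vector $w$ on it. Apply Lemma 4 below to each $\mathsf D_i$, multiply by $\pi_i$, and sum over $i$. This gives
$$
\sum_{x:\,w_x>0}m_x\sum_i\pi_i\exp\left(\tfrac16R(\mathsf P_w,x)-32R(\mathsf D_i,x)\right)\le1.
$$
The masses $m_x$ sum to one, so the inner sum is at most one for some $x$ with $w_x>0$. Each of its terms is then at most one, which means that $R(\mathsf P_w,x)\le B(x)$.

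For $x\in S$, define $C_x:=\{w:R(\mathsf P_w,x)\le B(x)\}$. We claim that $C_x$ is closed. By (3), $\mathsf P_w(y)$ is the unique solution $u$ of $u=\nabla\varphi_w(y-u)$, and it lies in the compact set $\operatorname{conv}S$. Since $\nabla\varphi_w(a)$ is jointly continuous in $(w,a)$, this solution is continuous in $w$. The risk is then continuous in $w$ by dominated convergence.

We have shown that every $w$ lies in $C_x$ for some $x$ in its support. By F4, some $w$ lies in all the sets $C_x$. Hence there is a proximal operator that satisfies (5) on all of $S$.

Now take increasing finite sets $S_k$ with dense union, and let $\mathsf P_k$ be the corresponding proximal operators. They are nonexpansive, and $\|\mathsf P_k(x)-x\|\le\sqrt{B(x)}+\sqrt n$ for $x\in S_1$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\mathsf P$.

Each set $\{(\mathsf P_k(y),y-\mathsf P_k(y)):y\in\mathbb R^n\}$ is cyclically monotone, and this property passes to the limit. By F1, there is a convex regularizer $h$ with $y-\mathsf P(y)\in\partial h(\mathsf P(y))$ for all $y$. In other words, $\mathsf P=\operatorname{prox}_h$.

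Fatou's lemma gives (5) on $\bigcup_kS_k$. The square root of the risk of a nonexpansive map is 2-Lipschitz in $x$. For each $i$, the inequality therefore extends to all of $\mathbb R^n$. ∎

#### 2) Lemmas for Theorem 1

The first lemma replaces the error of a denoiser by a smoothed error whose Jacobian is controlled by the risk.

**Lemma 1.** *Let $\mathsf D$ be nonexpansive. There are smooth nonexpansive maps $\varepsilon_x:\mathbb R^n\to\mathbb R^n$, indexed by $x\in\mathbb R^n$, such that*
$$
\mathbb E\|\varepsilon_x(Z)\|^2+\mathbb E\|\nabla\varepsilon_x(Z)\|_F^2\le2R(\mathsf D,x).\tag{7}
$$
*Moreover, the maps $\Pi_x(z):=z-\varepsilon_x(z)$ satisfy, for all $x,x',z,z'$,*
$$
\langle\Pi_x(z)-\Pi_{x'}(z'),\,x-x'\rangle\ge-\tfrac12\|z-z'\|^2.\tag{8}
$$

*Proof.* Let $\rho=1/\sqrt2$, and let $W$ be a standard Gaussian vector independent of $Z$. Put
$$
G(z,W):=\mathsf D(x+\rho z+\rho W)-x,\qquad \varepsilon_x(z):=\rho^{-1}\,\mathbb E_WG(z,W).
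$$
The map $\varepsilon_x$ is smooth and nonexpansive. Gaussian integration by parts gives $\rho\nabla\varepsilon_x(z)=\mathbb E_W[G(z,W)W^{\mathsf T}]$. Bessel's inequality for the orthonormal system $1,W_1,\dots,W_n$ then yields
$$
\rho^2\left(\|\varepsilon_x(z)\|^2+\|\nabla\varepsilon_x(z)\|_F^2\right)\le\mathbb E_W\|G(z,W)\|^2.
$$
Since $\rho Z+\rho W$ is standard Gaussian, averaging over $Z$ proves (7).

The map $u\mapsto\mathbb E\,\mathsf D(u+\rho W)$ is nonexpansive and sends $x+\rho z$ to $x+\rho\varepsilon_x(z)$. Therefore
$$
\|x-x'+\rho(\varepsilon_x(z)-\varepsilon_{x'}(z'))\|^2\le\|x-x'+\rho(z-z')\|^2.
$$
Expanding the squares shows that the left side of (8) is at least $-\frac\rho2\|z-z'\|^2$. ∎

For a square matrix $H$ with positive determinant, define
$$
\Phi(H):=\operatorname{tr}(H-I)-\log\det H.
$$
This function is convex and nonnegative on symmetric positive definite matrices. The next lemma is the change of variables used in transport proofs of Gaussian inequalities [22], [23].

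**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and strongly monotone. Let $q>0$ be bounded and measurable, with $\log q(F(Z))$ integrable. Then*
$$
\log\mathbb E\,q(Z)\ge\mathbb E\left[\log q(F(Z))-\tfrac12\|F(Z)-Z\|^2-\Phi(\nabla F(Z))\right].
$$
*Equality holds if $F$ pushes $\gamma$ forward to the probability measure proportional to $q\,d\gamma$.*

*Proof.* The map $F$ is a bi-Lipschitz bijection, and $\det\nabla F$ is bounded between two positive constants almost everywhere. Changing variables gives
$$
\mathbb E\,q(Z)=\mathbb E\left[q(F(Z))\,e^{-\langle Z,F(Z)-Z\rangle-\frac12\|F(Z)-Z\|^2}\det\nabla F(Z)\right].
$$
Apply Jensen's inequality and the identity $\mathbb E\langle Z,F(Z)-Z\rangle=\mathbb E\operatorname{tr}(\nabla F(Z)-I)$. In the push-forward case, the expression in brackets is almost surely constant, so Jensen's inequality is an equality. ∎

The following estimate is uniform in $H$, even when $H$ is nearly singular.

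**Lemma 3.** *Let $\alpha=1/16$. If $H$ is symmetric positive definite and $\|E\|_{\rm op}\le1$, then*
$$
\Phi\big(\alpha H+(1-\alpha)(I-E)\big)\le\Phi(H)+14\|E\|_F^2.
$$

*Proof.* Adding a skew-symmetric matrix to a positive definite matrix preserves the trace and does not decrease the determinant. Symmetrizing $E$ increases neither of its norms. We may therefore assume that $E$ is symmetric.

Choose an orthonormal basis in which $E=\operatorname{diag}(E_1,E_2)$, where $E_2$ contains the $k$ eigenvalues larger than $1/2$. Then $k\le4\|E_2\|_F^2$. Partition $H$ in the same way, and set $J:=H_{12}H_{22}^{-1}H_{21}\succeq0$. The Schur complement formula gives
$$
\Phi(H)=\Phi(H_{22})+\Phi(H_{11}-J)+\operatorname{tr}J.
$$
Let $K:=\alpha H+(1-\alpha)\operatorname{diag}(I-E_1,0)$. The matrix in the statement exceeds $K$ by a positive semidefinite matrix of trace at most $k/2$. Its value of $\Phi$ is thus at most $\Phi(K)+k/2$. By the Schur complement formula again, and by convexity and nonnegativity of $\Phi$,
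$$
\begin{aligned}
\Phi(K)&=\Phi(\alpha H_{22})+\Phi\big(\alpha(H_{11}-J)+(1-\alpha)(I-E_1)\big)+\alpha\operatorname{tr}J\\
&\le\Phi(H_{22})+k\log16+\Phi(H_{11}-J)+\Phi(I-E_1)+\operatorname{tr}J\\
&=\Phi(H)+k\log16+\Phi(I-E_1).
\end{aligned}
$$
Since $-\lambda-\log(1-\lambda)\le\lambda^2$ for $\lambda\le1/2$, we have $\Phi(I-E_1)\le\|E_1\|_F^2$. The result follows from $4(\frac12+\log16)<14$. ∎

The last lemma makes the argument of Section IV-A precise. Its interpolation of maps adapts McCann's displacement interpolation [24].

**Lemma 4.** *For every nonexpansive $\mathsf D$ and every probability vector $w$ on a finite set $S$,*
$$
\sum_{x:\,w_x>0}m_x\exp\left(\tfrac16R(\mathsf P_w,x)-32R(\mathsf D,x)\right)\le1.
$$

*Proof.* Remove the points of zero weight from $S$. We construct functions $q_x$ whose sum is at most one, and then bound their Gaussian masses from below.

*Step 1: construction.* Let $T_x$ be the Brenier map from $\gamma$ to $p_x\,d\gamma/m_x$. The negative log-density of the target has Hessian between $I$ and $\beta I$ for some finite $\beta$. Applying F3 in both directions shows that $T_x$ is Lipschitz and strongly monotone, with a symmetric positive definite Jacobian almost everywhere.

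Put $a_x:=\operatorname{prox}_{U_x}(0)$. With $\Pi_x$ from Lemma 1, define
$$
b_x(z):=\tfrac12\big(T_x(z)+a_x\big),\qquad F_x(z):=\tfrac18b_x(z)+\tfrac{15}{16}\Pi_x(z).
$$
The map $\Pi_x$ is monotone because $\varepsilon_x$ is nonexpansive. Hence $F_x$ is Lipschitz and strongly monotone, and in particular bijective. Define $q_x$ by
$$
q_x(F_x(z)):=p_x(b_x(z))\exp\left(-\tfrac{15}2\|F_x(z)-z\|^2\right).
$$

*Step 2: the functions $q_x$ sum to at most one.* Fix $y\in\mathbb R^n$. In this step, write $z_x=F_x^{-1}(y)$, $b_x=b_x(z_x)$, and $q_x=q_x(y)$. By the definition of $p_x$,
$$
\frac1{q_x}=\sum_{x'\in S}K_{xx'},\qquad K_{xx'}:=\frac{w_{x'}}{w_x}\exp\left(\langle b_x,x'-x\rangle+\tfrac{15}2\|y-z_x\|^2\right).
$$
The equality $F_x(z_x)=F_{x'}(z_{x'})$ gives $b_{x'}-b_x=\frac{15}2(\Pi_x(z_x)-\Pi_{x'}(z_{x'}))$. By (8),
$$
\log(K_{xx'}K_{x'x})\ge\tfrac{15}2\left(-\tfrac12\|z_x-z_{x'}\|^2+\|y-z_x\|^2+\|y-z_{x'}\|^2\right)\ge0.
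$$
The inequality of arithmetic and geometric means now yields
$$
\sum_xq_x=\sum_{x,x'}q_x^2K_{xx'}=\frac12\sum_{x,x'}\left(q_x^2K_{xx'}+q_{x'}^2K_{x'x}\right)\ge\Big(\sum_xq_x\Big)^2.
$$
Thus $\sum_xq_x(y)\le1$ for every $y$, and
$$
\sum_{x\in S}\mathbb E\,q_x(Z)\le1.\tag{9}
$$

*Step 3: comparison of masses.* Fix $x$ and drop it from the notation. All maps below are evaluated at $Z$. Set
$$
v:=T-Z,\qquad c:=a+v,\qquad e:=Z-\operatorname{prox}_U(Z).
$$
By (4), $\mathbb E\|e\|^2=R(\mathsf P_w,x)$. Apply Lemma 2 to $(p,T)$, where it is an equality, and to $(q,F)$:
$$
\begin{aligned}
\log m&=-\mathbb E\left[U(T)+\tfrac12\|v\|^2+\Phi(\nabla T)\right],\\
\log\mathbb E\,q(Z)&\ge-\mathbb E\left[U(b)+8\|F-Z\|^2+\Phi(\nabla F)\right].
\end{aligned}\tag{10}
$$
We bound the three terms in the second line.

First, $\nabla U(Z-e)=e$ and $\nabla U(a)=-a$. Convexity of $U$ gives
$$
U(T)\ge U(Z-e)+\langle e,v+e\rangle,\qquad U(Z-e)\ge U(a)-\langle a,Z-e-a\rangle.
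$$
It also gives $U(b)\le\frac12U(T)+\frac12U(a)$. Since $a$ is deterministic and $\mathbb EZ=0$, we obtain
$$
\mathbb E[U(T)-U(b)]\ge\tfrac12\,\mathbb E\left[\|e\|^2+\langle e,c\rangle+\|a\|^2\right].
$$

Second, $F-Z=\frac1{16}c-\frac{15}{16}\varepsilon$, so
$$
8\|F-Z\|^2\le\tfrac1{16}\|c\|^2+16\|\varepsilon\|^2.
$$

Third, $\nabla F=\frac1{16}\nabla T+\frac{15}{16}(I-\nabla\varepsilon)$, so Lemma 3 gives
$$
\Phi(\nabla F)\le\Phi(\nabla T)+14\|\nabla\varepsilon\|_F^2.
$$

Insert these bounds into (10), and use (7) together with $\|a\|^2+\|v\|^2\ge\frac12\|c\|^2$. The result is
$$
\begin{aligned}
\log\frac{\mathbb E\,q(Z)}m&\ge\mathbb E\left[\tfrac12\|e\|^2+\tfrac12\langle e,c\rangle+\tfrac3{16}\|c\|^2\right]-32R(\mathsf D,x)\\
&=\mathbb E\left[\tfrac16\|e\|^2+\tfrac3{16}\big\|c+\tfrac43e\big\|^2\right]-32R(\mathsf D,x)\\
&\ge\tfrac16R(\mathsf P_w,x)-32R(\mathsf D,x).
\end{aligned}
$$
Combining this with (9) proves the lemma. ∎

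### B. Analysis of the Small-Noise Limit

#### 1) Existence of the Regularizer

Let $B(x)$ be the right side of (6). We may assume that it is finite somewhere. By F2, each $\mathsf A_i$ has a maximal monotone extension, and extending can only decrease $\Delta(\mathsf A_i,x)$. Apply Theorem 1 with $\sigma=1/k$ to the resolvents $(I+\sigma\mathsf A_i)^{-1}$ of these extensions. By (1), we obtain proximal operators $\mathsf P_k$ with $R_{1/k}(\mathsf P_k,x)\le B(x)/k^2$.

For $x$ with $B(x)<\infty$, define
$$
a_k(x,z):=k\big(x+z/k-\mathsf P_k(x+z/k)\big).
$$
This map is nonexpansive in $z$, because $I-\mathsf P_k$ is nonexpansive. It satisfies $\mathbb E\|Z-a_k(x,Z)\|^2\le B(x)$, and hence $\|a_k(x,0)\|\le\sqrt{B(x)}+2\sqrt n$.

Let $a(x,z)$ be the limit of $a_k(x,z)$ along a fixed free ultrafilter on the positive integers. For each $x$, equicontinuity makes the convergence locally uniform in $z$. Integrating over balls of increasing radius gives $\mathbb E\|Z-a(x,Z)\|^2\le B(x)$.

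For each $k$, the pairs $(\mathsf P_k(x+z/k),a_k(x,z))$ form a cyclically monotone set. Their first components equal $x+(z-a_k(x,z))/k$ and converge to $x$. The pairs $(x,a(x,z))$ therefore form a cyclically monotone set as well. By F1, there is a convex regularizer $h$ with $a(x,z)\in\partial h(x)$ for all these pairs. This proves (6).

#### 2) Passage to a Norm

For $u:\mathcal X\to\mathbb R$, define the closed convex sets
$$
Q_x(u):=\{a:\langle a,x'-x\rangle\le u(x')-u(x)\text{ for all }x'\in\mathcal X\}.
$$
Let $\mathcal H$ consist of all $u$ with $u(0)=0$ and $\mathbb E\operatorname{dist}^2(Z,Q_x(u))\le B$ for every $x\in\mathcal X$. It contains the restriction of $h-h(0)$. It is convex, because $Q_x(\theta u+(1-\theta)u')$ contains $\theta Q_x(u)+(1-\theta)Q_x(u')$.

For $u\in\mathcal H$, the mean of the projection of $Z$ onto $Q_x(u)$ lies in $Q_x(u)$ and has norm at most $\sqrt B$. Hence $u$ is $\sqrt B$-Lipschitz. The $\sqrt B$-Lipschitz functions vanishing at zero form a compact metrizable space under pointwise convergence. If $u_k\to u$, then every limit point of a sequence $a_k\in Q_x(u_k)$ lies in $Q_x(u)$. Fatou's lemma thus shows that $\mathcal H$ is closed, and hence compact.

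For $t\ne0$, let $u_t(x):=u(tx)/|t|$. Then $Q_x(u_t)=\operatorname{sign}(t)\,Q_{tx}(u)$. The maps $u\mapsto u_t$ are therefore commuting, continuous, affine self-maps of $\mathcal H$. By F5, some $u\in\mathcal H$ satisfies $u(tx)=|t|u(x)$ for all $t$ and $x$.

For this $u$, the set $Q_0(u)$ is symmetric, and it is compact because $\mathcal X$ spans $\mathbb R^n$. Its support function $g$ is a seminorm with $g\le u$ on $\mathcal X$. If $a\in Q_x(u)$, the choices $x'=0$ and $x'=2x$ give $\langle a,x\rangle=u(x)$. It follows that $a\in Q_0(u)$ and $a\in\partial g(x)$.

Take $\tilde h:=g+\|\cdot\|$. This is a norm, and $\partial\tilde h(x)$ contains a translate of $Q_x(u)$ by a vector of length at most one. Hence $\Delta(\partial\tilde h,x)\le(\sqrt B+1)^2$. ∎

### C. Lower Bounds and Applications

#### 1) Proof of Proposition 1

Take $\sigma=1$. For (a), let $\mathcal X=\{-t,t\}^n$ with $t\ge2$. Consider the denoiser that multiplies each coordinate by $L$ and clips it to $[-t,t]$. Its risk on $\mathcal X$ is at most $4nt^2\,\mathbb P(Z_1>t(1-1/L))$, which is below $\delta$ for large $t$.

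Let $\mathsf D$ be nonexpansive and let $x$ be uniform on $\mathcal X$. Averaging the $j$th output of $\mathsf D$ over all other input coordinates gives a 1-Lipschitz scalar function $g$. By Jensen's inequality, this averaging does not increase the mean squared error in coordinate $j$. For $0\le z\le t$,
$$
\big(t-g(t-z)\big)+\big(g(-t+z)+t\big)\ge2z.
$$
The average of the squares of these two errors is at least $z^2$. Each coordinate thus contributes at least $\mathbb E[Z_1^2\mathbf 1\{0\le Z_1\le2\}]>1/3$ to the average risk.

For (b), use the constants $te_1,\dots,te_N$, where $e_i$ are coordinate vectors and $t^2=(\log N)/4$. The pairwise Kullback–Leibler divergences equal $t^2$. By Fano's inequality, every test among these means has average error probability at least $1-(t^2+\log2)/\log N\ge1/4$. When rounding an estimate to the nearest mean gives the wrong answer, its squared error is at least $t^2/2$. The average risk is therefore at least $t^2/8$. ∎

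#### 2) Proof of Corollaries 1 and 2

For each of the $N=\binom ps^2$ blocks of size $s\times s$, let $g_i$ equal $2\sqrt s$ times the nuclear norm on matrices supported in that block, and $+\infty$ elsewhere. Let $X$ be supported in block $i$, with rank at most $r$ and compact singular value decomposition $U\Sigma V^{\mathsf T}$ within the block.

The elements of $\partial g_i(X)$ are arbitrary outside the block. Inside it, they have the form $2\sqrt s\,(UV^{\mathsf T}+W)$, where $U^{\mathsf T}W=0$, $WV=0$, and $\|W\|_{\rm op}\le1$. Let $\mathcal T$ be the orthogonal complement, within the block, of the space $\{W:U^{\mathsf T}W=0,\ WV=0\}$. Its dimension is at most $2rs$.

Let $G$ be a standard Gaussian $s\times s$ matrix. Choose $2\sqrt s\,W$ by clipping the singular values of the projection of $G$ onto $\mathcal T^\perp$. This gives
$$
\Delta(\partial g_i,X)\le\dim\mathcal T+4rs+s\,\mathbb E\big(\|G\|_{\rm op}-2\sqrt s\big)_+^2\le7rs,
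$$
where we used the standard bounds $\mathbb E\|G\|_{\rm op}\le2\sqrt s$ and $\operatorname{Var}\|G\|_{\rm op}\le1$.

The matrices in Corollary 1 span $\mathbb R^{p\times p}$ and are closed under scalar multiplication. Theorem 2 with $\pi_i=1/N$ applies with $B=1344\,rs+12\,s\log(ep/s)$, which proves Corollary 1.

For Corollary 2, let $\mathsf A_i$ be the subdifferential of the indicator function of $V_i$. At $x\in V_i$, its value is the orthogonal complement of the direction space of $V_i$, so $\Delta(\mathsf A_i,x)=\dim V_i$. Apply (6) with $\pi_i=1/N$. ∎

### D. Background Material

**F1 (Rockafellar [25]).** A set of pairs is *cyclically monotone* if $\sum_{j=1}^k\langle a_j,x_{j+1}-x_j\rangle\le0$ for any finitely many of its elements $(x_j,a_j)$, with $x_{k+1}=x_1$. A nonempty set has this property if and only if it lies in the graph of $\partial h$ for some proper, closed, convex $h$.

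**F2 (Minty; see [10]).** Every monotone operator has a maximal monotone extension. The resolvent of a maximal monotone operator is single-valued, defined everywhere, and nonexpansive.

**F3 (Brenier [26], Caffarelli [27]; see also [28]).** Let $e^{-V}$ and $e^{-V'}$ be smooth probability densities on $\mathbb R^n$ with finite second moments. There is an almost everywhere unique gradient of a convex function that pushes the first to the second, and the corresponding map in the reverse direction is its inverse. If $\nabla^2V\preceq\beta I$ and $\nabla^2V'\succeq\beta'I$ with $\beta'>0$, the map is $\sqrt{\beta/\beta'}$-Lipschitz.

**F4 (Knaster–Kuratowski–Mazurkiewicz [29]).** Let $C_x$, $x\in S$, be closed subsets of the probability simplex on a finite set $S$. If every $w$ lies in $C_x$ for some $x$ with $w_x>0$, then $\bigcap_xC_x\ne\varnothing$.

**F5 (Markov–Kakutani; see [30]).** A commuting family of continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space has a common fixed point.
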